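# Lyapunov Exponents and the Optimal Rate of Comparison Search for Renormalisable Functions

Claude

*Autonomous unpublished manuscript*

A unimodal function of $d$ variables, with convex level sets, is to be minimised by comparing its values in pairs. We call it renormalisable if its level set at height $t$ above the minimum tends to a fixed shape after rescaling by $t^{\chi_1},\dots,t^{\chi_d}$ along fixed axes. Every semi-algebraic convex function with a unique minimiser has this property. Put $H=\sum_i\chi_i+\sum_{i<j}|\chi_i-\chi_j|$. We construct a single algorithm, knowing only $d$, whose error after $n$ comparisons is at most $2^{-n/H+o(n)}$ for every renormalisable function. No algorithm has a better exponent on all functions with given $\chi_i$. For rational $\chi_i\le1$, none has a better exponent even on the semi-algebraic convex ones. It follows that the worst asymptotic cost over semi-algebraic convex functions with a unique minimiser is exactly $\lfloor(d+1)^2/4\rfloor$ comparisons per binary digit of accuracy. All results are asymptotic in $n$, with $d$ fixed.

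## 1. Renormalising the level sets

A search algorithm can be studied by mapping its uncertainty region $\mathcal R_n$ back onto a fixed region and following the resulting dynamic system. This is the programme of Pronzato, Wynn and Zhigljavsky (1995), who measure performance by the *ergodic rate* $r=\lim(\operatorname{vol}\mathcal R_n)^{1/n}$ and ask for its best value. For line search with one comparison per iteration, they show that $r<\frac12$ is possible only for a null set of targets. Wynn and Zhigljavsky (1995) attain $\frac12$ for locally quadratic functions.

Here we find the optimal rate in any dimension, without smoothness or symmetry, for functions whose level sets have a limit under renormalisation. In general it is not $\frac12$.

A simple example is $x_1^2+|x_2|$, placed in an unknown position. Its level set at height $t$ is a needle of length about $t^{1/2}$ and width about $t$. Dividing $t$ by 4 calls for one more binary digit of the position along the needle and two of the position across it. It also calls for one more digit of the *direction* of the needle. This suggests four comparisons for a factor 8 in volume, that is $r=2^{-3/4}$. We shall see that this count can be achieved without knowing the function, and that it cannot be improved when only the two exponents are known.

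*The functions.*

A continuous $f:\mathbb R^d\to\mathbb R$ is *unimodal* if it has a unique minimiser $x^*$ and, for every $t>0$, the set
$$K_t=\{x: f(x)\le f(x^*)+t\}$$
is compact and convex, with interior $\{f<f(x^*)+t\}$. Convex functions with a unique minimiser are unimodal. Given $0<\chi_1\le\dots\le\chi_d$ and an invertible matrix $A$, write
$$D_t=\operatorname{diag}(t^{\chi_1},\dots,t^{\chi_d}),\qquad G_t(y)=x^*+AD_ty .$$
A unimodal $f$ is *renormalisable*, with exponents $\chi_i$, if for some $A$
$$G_t^{-1}(K_t)\longrightarrow L\qquad(t\to0)\tag{1}$$
in the Hausdorff metric, where $L$ is a convex body (compact, convex, with non-empty interior). The exponents are determined by $f$, since the axes of the John ellipsoid of $K_t$ have exact orders $t^{\chi_i}$. If $f$ is convex then $K_t-x^*\supseteq t(K_1-x^*)$ for $t\le1$, so that $\chi_d\le1$.

*The algorithms.*

At iteration $n$ a *comparison algorithm* names an estimate $\hat x_n$ and two test points $x,x'$, all chosen from the earlier outcomes. It then learns whether $f(x)\le f(x')$. We call it *second-order* if one test point is always carried over from the previous iteration, so that it stores one function value and computes one new value per iteration. Unlike the classical line searches, it may carry over the worse point.

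A *one-bit algorithm* also names three points per iteration. The bit it receives may be any function of the earlier bits and of the germs of $f$ at the points named so far, for instance a digit of a function value or of a gradient. When $f$ is random, the bits are assumed measurable.

In both cases $\varepsilon_n$ is the least value of $f-f(x^*)$ at the points named in the first $n$ iterations.

*Earlier work.*

Counting the possible outcomes shows that one bit can at best halve a volume. This is the argument of Pronzato, Wynn and Zhigljavsky (1995), and it is used in $d$ dimensions by Teytaud and Gelly (2006). Auger and Hansen (2016) use renormalisation to prove linear convergence of evolution strategies on scaling-invariant functions.

Complexity bounds for comparison methods under smoothness or regularity assumptions are given by Jamieson, Nowak and Recht (2012), Zhang and Li (2024), Scheinberg and Xiong (2026), and Richtárik and Mahran (2026). For non-smooth convex functions and exact function values, see Protasov (1996) and Kerger (2026). These results concern orders of magnitude. We know of no earlier determination of the exact rate for a comparable class when $d\ge2$.

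## 2. Lyapunov exponents and optimal rates

Suppose that an algorithm uses the coordinate system $G_t\circ h$ in place of the unknown $G_t$, where $h$ is an affine error. If it contracts its coordinates by $D_\tau$, $\tau<1$, the error evolves by
$$h\longmapsto D_\tau^{-1}hD_\tau .\tag{2}$$
Measure time by $\log(1/\tau)$. The Lyapunov exponents of (2) at the identity are then $\chi_i$ for the translations and $\chi_i-\chi_j$ for the matrix entries. Define
$$S=\sum_i\chi_i,\qquad H=S+\sum_{i<j}(\chi_j-\chi_i)=\sum_{j=1}^d(2j-d)\chi_j .\tag{3}$$
Thus $\operatorname{vol}K_t$ has exact order $t^S$, while $H$ is the sum of all the positive exponents.

Pronzato, Wynn and Zhigljavsky (1995) identify the log-rate of an algorithm with the sum of the exponents attached to the target, which corresponds to $S$. The cost of the algorithm turns out to be governed by $H$.

**THEOREM 1:** For each $d$ there is a deterministic second-order algorithm, producing estimates $\hat x_n$ and regions $\mathcal R_n$, such that $x^*\in\mathcal R_n$ for every unimodal $f$, and
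$$f(\hat x_n)-f(x^*)\le2^{-n/H+o(n)},\qquad \operatorname{vol}\mathcal R_n\le2^{-nS/H+o(n)}$$
for every renormalisable $f$.

The algorithm is given none of $x^*,A,L,\chi_i$. The $o(n)$ terms depend on $f$, and we make no claim of practical efficiency.

Counting outcomes gives only $S$ in place of $H$ as a lower bound. Since a minimiser is all that is wanted, could an algorithm avoid learning the orientation of the level sets? The next two theorems show that it cannot.

**THEOREM 2:** Let $f$ be renormalisable. There is a random function $F$, as close to $f$ as we please on any given compact set, which is renormalisable with the same exponents and is convex if $f$ is, such that every one-bit algorithm applied to $F$ satisfies
$$\Pr\{\varepsilon_n\le n^{-C}2^{-n/H}\}\le Cn^{-2}\qquad(n\ge1).$$

**THEOREM 3:** Let $0<\chi_1\le\dots\le\chi_d\le1$ be rational and let $0<H'<H$. There is a random semi-algebraic convex function $F$ with these exponents, drawn from a finite-dimensional family, such that every comparison algorithm applied to $F$ satisfies
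$$\Pr\{\varepsilon_n\le2^{-n/H'}\}\le Cn^{-2}\qquad(n\ge1).$$

In both theorems $C$ is independent of the algorithm. The bounds therefore cover randomised algorithms and algorithms designed for a given $n$. By the Borel–Cantelli lemma, the events in question almost surely occur only finitely often.

*The optimal ergodic rate.*

Suppose that a comparison algorithm guarantees $x^*\in\mathcal R_n$ for all unimodal functions. Then $\mathcal R_n\supseteq\operatorname{int}K_{\varepsilon_n}$. Indeed, over $K_{\varepsilon_n}$ the graph of $f$ can be replaced by a cone with its apex over any interior point, without changing any observed value. By Theorems 1 and 2, the best ergodic rate that can be guaranteed for functions with given exponents is therefore
$$r=2^{-S/H}.$$
It equals $\frac12$ exactly when all the exponents coincide.

*Examples.*

The table gives the optimal rate for the class of functions having the same exponents as the one shown.

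| function | exponents | $H$ | $r$ |
|---|---|---|---|
| positive definite Hessian at $x^*$ | all $\frac12$ | $d/2$ | $1/2$ |
| convex piecewise linear | all $1$ | $d$ | $1/2$ |
| $x_1^4+x_2^2$ | $\frac14,\frac12$ | $1$ | $2^{-3/4}$ |
| $\sum_{i\le d/2}x_i^2+\sum_{i>d/2}\lvert x_i\rvert$, $d$ even | $\frac12$ and $1$ | $3d/4+d^2/8$ | $2^{-6/(d+6)}$ |

By the last row and Theorem 2, unconstrained convex minimisation to accuracy $\epsilon$ needs at least a constant times $d^2\log(1/\epsilon)$ one-bit queries, once $\epsilon$ is small enough in terms of $d$. Basu, Kerger and Molinaro (2025) conjecture such a bound for two particular one-bit oracles, without this restriction on $\epsilon$.

Condition (1) holds very widely. For smooth convex functions of finite type, a result of the following kind is due to Schulz (1991).

**PROPOSITION 1:** A unimodal function is renormalisable if it is semi-algebraic, or if near $x^*$ it is a maximum of finitely many real-analytic functions.

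*Proof.* We use two facts; see van den Dries and Miller (1996). Sets defined by first-order formulas from globally subanalytic sets are globally subanalytic. A globally subanalytic function of $t>0$ either vanishes near $0$ or is asymptotic there to $ct^a$, with $c\ne0$ and $a$ rational. Under either hypothesis, the family $K_t$ is globally subanalytic for small $t$.

Take $x^*=0$, and let $N_t$ be the norm with unit ball $K_t-K_t$. For $v\neq0$ we have $N_t(v)\sim c(v)t^{-\chi(v)}$, with $c(v),\chi(v)>0$. The subspaces $\{v:N_t(v)=O(t^{-a})\}$ form a flag. Take coordinates in a basis adapted to this flag, and let $\chi_1\le\dots\le\chi_d$ be the exponents of the basis vectors. A non-zero combination of basis vectors with a common exponent then has that exponent.

By the triangle inequality, the norms $N_t(D_ty)$ are uniformly bounded on bounded sets. Hence they converge locally uniformly to a seminorm $N(y)$. Since $N_t\le N_{t/2}$, we have $N(D_{1/2}y)\le N(y)$, so the kernel of $N$ is invariant under $D_{1/2}$. If it were non-trivial, it would contain an eigenvector $y$ of $D_{1/2}$. But for such a vector $N(y)=\lim t^{\chi(y)}N_t(y)>0$. Thus $N$ is a norm.

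The sets $D_t^{-1}K_t\subseteq D_t^{-1}(K_t-K_t)$ are therefore uniformly bounded. Their support functions are bounded and subanalytic in $t$, so they converge. The limit set $L$ has non-empty interior, because $L-L$ is the unit ball of $N$. □

**COROLLARY:** The least $\Gamma$ for which some comparison algorithm achieves $f(\hat x_n)-f(x^*)\le2^{-n/\Gamma+o(n)}$ on every semi-algebraic convex $f:\mathbb R^d\to\mathbb R$ with a unique minimiser is $\lfloor(d+1)^2/4\rfloor$.

*Proof.* By (3), the supremum of $H$ over exponents in $(0,1]$, rational or not, is $\sum_{j>d/2}(2j-d)=\lfloor(d+1)^2/4\rfloor$. Apply Proposition 1 and Theorems 1 and 3. □

## 3. Tables with almost optimal rate

*Frames.*

A *frame* is an invertible affine map of $\mathbb R^d$, and composition is written as a product. Let $Q=[-1,1]^d$ and $R=3d^2$. Let $\mathcal V$ be the set of vertices of $Q$, and put $\mathcal W=\{w\in\mathbb Z^d:\|w\|_\infty=R\}$.

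For a unimodal $f$, a frame $g$ is *accepted* if $f(gv)<f(gw)$ for all $v\in\mathcal V$ and $w\in\mathcal W$. This can be tested with a fixed number of comparisons. With $t(g)=\max_{v\in\mathcal V}f(gv)-f(x^*)$, an accepted frame satisfies
$$g(Q)\subseteq K_{t(g)}\subseteq g(2RQ).\tag{4}$$
The first inclusion follows from convexity. If the second failed, $g^{-1}K_{t(g)}$ would contain a point $z$ with $\|z\|_\infty=2R$. It would then contain the cube $\frac12z+\frac12Q$, and hence a point of $\mathcal W$.

By John's theorem, for any convex body $K$ there is a frame $c$ with $c(2Q)\subseteq K\subseteq c(2d^{3/2}Q)$. In particular,
$$c(\mathcal V)\subset\operatorname{int}K,\qquad c(\mathcal W)\cap K=\emptyset.\tag{5}$$
The accepted frames thus form an open set containing frames of arbitrarily small determinant.

*Tables.*

A *table* is a finite binary tree with a pair of points at each internal node and a frame at each leaf. It is run from an accepted frame $g$ as follows. At a node carrying $(y,z)$, compare $f(gy)$ with $f(gz)$ and follow the corresponding branch. At a leaf carrying $c$, test the frame $gc$. The run *succeeds* if $gc$ is accepted.

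A comparison takes one second-order iteration if it shares a point with its predecessor, and two otherwise. The *duration* of a table is the largest number of iterations in a run, including the final test. Shorter runs are padded to this length. The *gain* is the least value of $-\log_2|\det c|$ over the leaves, and the *efficiency* is the gain divided by the duration. A table is *rational* if all its points and frames are.

**PROPOSITION 2:** Let $f$ be renormalisable and $0<\rho<S/H$. There is a rational table, with gain at least 1 and efficiency greater than $\rho$, which succeeds from every accepted frame $g$ with $|\det g|$ small enough.

We first build a table for the limit shape $L$, allowing for arbitrary outcomes in borderline cases.

*The limit problem.*

Put $L_s=D_sL$. Write $y\prec z$ if $y\in\operatorname{int}L_s$ and $z\notin L_s$ for some $s>0$. This is an open condition on $(y,z)$. By (1), $G_t^{-1}K_{st}\to L_s$ for each $s$. Consequently,
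$$y\prec z,\ \ y_k\to y,\ \ z_k\to z,\ \ t_k\to0\quad\Longrightarrow\quad f(G_{t_k}y_k)<f(G_{t_k}z_k)\ \text{ for large }k.\tag{6}$$

The outcome of a comparison designates a winner $y$, whose value does not exceed that of the loser $z$. Call the outcome *admissible* for a frame $h$ unless $hz\prec hy$.

Let $\Sigma$ be the group of frames that map the family $\{L_s\}_{s>0}$ onto itself. It contains every $D_s$ and preserves $\prec$. Hence $h$ and $\sigma h$, for $\sigma\in\Sigma$, have the same admissible outcomes. Finally, let
$$\mathcal C=\{h:\ h(Q)\subseteq L\subseteq h(2RQ)\}.$$
This is a non-empty compact set of frames.

*Calibration.*

**LEMMA 1:** For every neighbourhood $V$ of the identity frame there is a finite list of comparisons, and a rule assigning a frame $c$ to their outcomes, such that $hc\in\Sigma V$ whenever $h\in\mathcal C$ and the outcomes are admissible for $h$.

*Proof.* We may take $V$ open. Let $Y_1\subset Y_2\subset\cdots$ be finite sets with dense union. Compare all pairs in $Y_k$, choose $h'\in\mathcal C$ for which the outcomes are admissible (any $h'\in\mathcal C$ if there is none), and put $c=h'^{-1}$.

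Suppose this rule fails for every $k$. Then there are $h_k,h_k'\in\mathcal C$ with a common admissible set of outcomes on $Y_k$ and with $h_kh_k'^{-1}\notin\Sigma V$. Along a subsequence, $h_k\to h$ and $h_k'\to h'$. Since $\Sigma V$ is open, $hh'^{-1}\notin\Sigma$.

Given $s'>0$, choose $s$ so that the bodies $h^{-1}L_s$ and $h'^{-1}L_{s'}$ have equal volume. If they differ, each has an interior point outside the other. This gives $y,z$ with $hy\prec hz$ and $h'z\prec h'y$. By openness, we can take $y,z\in Y_k$ with the same relations for $h_k,h_k'$, for some large $k$. Then neither outcome for $(y,z)$ is admissible for both frames, which is impossible.

So the two bodies coincide for every $s'$. The ratio $s/s'$ is constant, and therefore $hh'^{-1}\in\Sigma$, a contradiction. □

*Tracking.*

Calibration is expensive, but afterwards only the unstable coordinates of (2) need correcting. The same principle underlies the data-rate theorems of control theory; see Tatikonda and Mitter (2004) and Nair, Evans, Mareels and Moran (2004). There the bits may be coded freely. Here they have to come from comparisons.

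Let $\mathcal U$ be the space of affine vector fields
$$\xi_i(y)=b_i+\sum_{j:\,\chi_j<\chi_i}u_{ij}\,y_j,\qquad i=1,\dots,d.$$
The maps $I+\xi$ form a group of frames of determinant 1. List the coefficients $b_i,u_{ij}$ as $\xi^1,\dots,\xi^m$, in such an order that (2) multiplies $\xi^a$ by $\tau^{-\lambda_a}$ with $\lambda_1\ge\dots\ge\lambda_m>0$. Then $\sum_a\lambda_a=H$.

Let $\mathcal P$ be the set of matrices $p$ with $p_{ij}=0$ whenever $\chi_i>\chi_j$. Write $|\cdot|$ for the largest modulus of a coefficient. The map (2) preserves $\mathcal P$ and does not increase $|p-I|$. By the inverse function theorem, for small $\eta>0$ the set
$$V_\eta=\{p(I+\xi):\ p\in\mathcal P,\ \xi\in\mathcal U,\ |p-I|\le\eta^2,\ |\xi|\le\eta\}$$
is a neighbourhood of the identity frame.

**LEMMA 2:** There is a constant $C_1$ such that the following holds for every $T\ge1$ and all small enough $\eta$. There is a tree of depth at most $HT+C_1$, whose comparisons all share one point and whose leaves carry frames $c$ of determinant $2^{-ST}$, such that $hc\in\Sigma V_\eta$ whenever $h\in\Sigma V_\eta$ and the outcomes are admissible for $h$.

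*Proof.* (i) *Observable linear forms.* Almost every $z\in\partial L$ is regular, that is, it has a unique outer unit normal $\nu(z)$; see Schneider (2014). Put $B=\operatorname{diag}(\chi_i)$. By the divergence theorem, the integral of $\nu(z)\cdot Bz$ over $\partial L$ is $S\operatorname{vol}L>0$. So we can fix a regular point $z_0$ with $\nu(z_0)\cdot Bz_0>0$. For regular $z$, define linear forms on $\mathcal U$ by
$$\beta(\xi)=\frac{\nu(z_0)\cdot\xi(z_0)}{\nu(z_0)\cdot Bz_0},\qquad \ell_z(\xi)=\nu(z)\cdot\big(\xi(z)-\beta(\xi)Bz\big).$$

We claim that the $\ell_z$ span the dual of $\mathcal U$. Suppose they all vanish at $\xi$. Integrating over $\partial L$ and using $\operatorname{div}\xi=0$ gives $\beta(\xi)=0$. Then $\nu\cdot\xi=0$ almost everywhere on $\partial L$, so $\int_L\xi\cdot\nabla q=0$ for every polynomial $q$. If $\xi\ne0$, let $i$ be the first index with $\xi_i\not\equiv0$ and take $q=y_i\xi_i(y)$. As $\xi_i$ depends only on earlier coordinates, $\xi\cdot\nabla q=\xi_i^2$. This is a contradiction.

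Choose regular points $z_1,\dots,z_m$ whose forms $\ell_1,\dots,\ell_m$ are a basis. By Gaussian elimination with row exchanges, we may order them so that, for suitable constants $\gamma_{ab}$,
$$\ell_a-\sum_{b<a}\gamma_{ab}\ell_b\quad\text{depends only on }\xi^a,\dots,\xi^m.\tag{7}$$
Fix $\kappa\in(0,1]$ such that $\max_a|\ell_a(\xi)|\le3\kappa$ implies $|\xi|\le\frac12$. None of these choices depends on $T$ or $\eta$.

(ii) *Contraction.* Put $\tau=2^{-T}$. We make all comparisons in the frame $hD_\tau$, which means that the points named below are multiplied by $D_\tau$ in the tree. Up to a left factor in $\Sigma$, this frame equals
$$\tilde h=p(I+\xi),\qquad p\in\mathcal P,\quad|p-I|\le\eta^2,\quad|\xi^a|\le2^{\lambda_aT}\eta.$$

(iii) *One comparison.* Keep $T$ fixed and let $\eta\to0$. Compare $z_0$ with $z=z_a-\theta\nu(z_a)$, where $\theta=O(\eta)$. For $s=O(\eta)$ we have
$$D_{1+s}^{-1}\tilde hz_0-z_0=\xi(z_0)-sBz_0+O(\eta^2),$$
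$$D_{1+s}^{-1}\tilde hz-z_a=\xi(z_a)-sBz_a-\theta\nu(z_a)+O(\eta^2).$$
Up to $O(\eta^2)$, the normal components of these two displacements are
$$(\beta(\xi)-s)\,\nu(z_0)\cdot Bz_0\qquad\text{and}\qquad\ell_a(\xi)-\theta+(\beta(\xi)-s)\,\nu(z_a)\cdot Bz_a .$$

At a regular point the tangent cone of $L$ is a half-space. A displacement of size $O(\eta)$ therefore leads outside $L$ if its normal component is positive. For small $\eta$, it leads into $\operatorname{int}L$ if that component is below a fixed negative multiple of $\eta$.

Take $\kappa'>0$ with $\kappa'|\nu(z_a)\cdot Bz_a|\le\kappa/2$. If $\ell_a(\xi)-\theta\ge\kappa\eta$, the choice $s=\beta(\xi)+\kappa'\eta$ shows that $\tilde hz_0\prec\tilde hz$. If $\ell_a(\xi)-\theta\le-\kappa\eta$, the choice $s=\beta(\xi)-\kappa'\eta$ shows that $\tilde hz\prec\tilde hz_0$. An admissible outcome thus gives $\ell_a(\xi)<\theta+\kappa\eta$ if $z$ wins, and $\ell_a(\xi)>\theta-\kappa\eta$ if $z_0$ wins.

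(iv) *Bisection.* Suppose $\ell_a(\xi)$ lies in a known interval of length $\Delta=O(\eta)$. Taking $\theta$ at the midpoint $k$ times in succession reduces the length to at most $2^{-k}\Delta+2\kappa\eta$. In this way we confine $\ell_1(\xi),\dots,\ell_m(\xi)$, in turn, to intervals of length $3\kappa\eta$.

When the turn of $\ell_a$ comes, (7) supplies a starting interval of length at most $C2^{\lambda_aT}\eta$, with $C$ independent of $T$ and $\eta$. So $\lambda_aT+O(1)$ comparisons suffice for $\ell_a$, and $HT+C_1$ suffice in all. They yield $\hat\xi\in\mathcal U$ with $|\hat\xi-\xi|\le\eta/2$.

Put $c=D_\tau(I+\hat\xi)^{-1}$. Then
$$\tilde h(I+\hat\xi)^{-1}=p\big(I+(\xi-\hat\xi)\circ(I+\hat\xi)^{-1}\big).$$
This lies in $V_\eta$ for small $\eta$, because $\hat\xi=O(\eta)$. □

*Proof of Proposition 2.* Choose $T$ with $ST/(HT+C_1+1)>\rho$. Let $c_0$ satisfy (5) for $K=L$. Take $\eta$ so small that Lemma 2 applies and that $hc_0$ satisfies (5) for $K=L$ and all $h\in V_\eta$.

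Form a table $\mathcal T$ from the calibration for $V_\eta$, followed by $J$ copies of the tracking tree, followed by multiplication by $c_0$. Each stage works in the frame left by the previous one. As $J\to\infty$, the gain is at least $JST-O(1)$ and the duration is at most $J(HT+C_1+1)+O(1)$. Fix $J$ so that the gain exceeds 1 and the efficiency exceeds $\rho$. By the two lemmas, if a path is admissible for $h\in\mathcal C$, its leaf $c$ satisfies
$$hcv\prec hcw\qquad(v\in\mathcal V,\ w\in\mathcal W).\tag{8}$$

Let $\mathcal T_k\to\mathcal T$ be rational tables on the same tree, in which equal points remain equal. For large $k$ they have the required gain and efficiency. If the proposition were false, each of these would fail from some accepted frame $g_k$ with $|\det g_k|<1/k$.

By (4), $t_k=t(g_k)\to0$. By (1) and (4), a subsequence of $G_{t_k}^{-1}g_k$ converges to some $h\in\mathcal C$. Along a further subsequence, the path followed is constant, and so is a pair $(v,w)$ that violates the final test. By (6), this path is admissible for $h$. Then (8) and (6) show that $(v,w)$ passes the test for large $k$, a contradiction. □

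## 4. A universal algorithm

The table of Proposition 2 depends on $f$. However, there are only countably many rational tables, and every run checks its own result. We can therefore let the tables compete, in the spirit of the universal search of Levin (1973). To preserve the rate, failures must take a vanishing fraction of the time.

*Proof of Theorem 1.* Enumerate the rational tables of gain at least 1 as $\mathcal T_1,\mathcal T_2,\dots$, with durations $n_1,n_2,\dots$. First test the rational frames in turn until one is accepted, and call it $g$. This takes finitely many iterations, during which $\mathcal R_n=\mathbb R^d$ and $\hat x_n=0$.

Afterwards, let $\varphi_i$ be the number of failed runs of $\mathcal T_i$ so far. At time $n$, call $\mathcal T_i$ *available* if
$$(\varphi_i+1)\,n_i\le2^{-i}\sqrt n .$$
Only finitely many tables are available at any time. Repeat the following step.

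- If no table is available, spend one idle iteration.
- Otherwise, run from $g$ the first available table of greatest efficiency. If it succeeds, replace $g$ by the new frame.

The outputs are $\hat x_n=g(0)$ and $\mathcal R_n=g(2RQ)$. By (4), $x^*\in\mathcal R_n$.

Among the first $n$ iterations, failed runs occupy at most $\sum_i2^{-i}\sqrt n=\sqrt n$. The run in progress also occupies at most $\sqrt n$.

There are infinitely many successes. Otherwise $g$ would eventually be constant, and idle iterations would occur arbitrarily late. But there is a rational $c$ with $|\det c|<\frac12$ such that $gc$ is accepted. The table consisting of the single leaf $c$ could not fail again, so it would be available at all late times. This is a contradiction, and hence $\det g\to0$.

Now let $f$ be renormalisable and $0<\rho<S/H$. The table of Proposition 2 fails only finitely often, so it is available at all late times. From then on there are no idle iterations, and every table that is run has efficiency greater than $\rho$. Thus at time $n$
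$$|\det g|\le2^{-\rho n+O(\sqrt n)}.$$
Letting $\rho\uparrow S/H$ gives the bound on $\operatorname{vol}\mathcal R_n$. By (1) and (4),
$$f(\hat x_n)-f(x^*)\le t(g)=O(|\det g|^{1/S}),$$
which gives the other bound. □

## 5. The lower bound: orientation has to be learned

The argument has two parts. If an algorithm cannot see far below its current level, the points at which it enters successive level sets are in general position. Then $d+1$ of these points determine the orientation of a level set, whether or not the algorithm was looking for it, and a count of outcomes gives $H$.

Consider a random family of unimodal functions $f_\zeta$, with minimum $0$ at $x_\zeta$, such that for a constant $C_0\ge1$
$$\{f_\zeta\le t\}\subseteq x_\zeta+C_0D_tQ\qquad(0<t\le1).\tag{9}$$
Fix $0<\eta\le1/(2d)$. Let the entries of the matrix $M-I$ and of the vector $b$ be uniform on $[-\eta,\eta]$, independent of each other and of $\zeta$. Put
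$$F(x)=f_\zeta(Mx-b).$$
We describe points by the coordinates $y=Mx$, in which the minimiser is $y^*=x_\zeta+b$. Let $\|y\|_k$ be the Euclidean norm of $D_{2^{-k}}^{-1}y$. For $m\ge0$,
$$2^{\chi_1m}\|y\|_k\le\|y\|_{k+m}\le2^{\chi_dm}\|y\|_k .\tag{10}$$
From now on, constants may depend on the family but never on the algorithm.

*Guessing.*

An algorithm *guesses to within $\theta$ at level $k$* if there is an iteration $j\le Hk$ with the following two properties.

- All points named before iteration $j$ have value greater than $2^{-k}$.
- The point $y^*$ is within $\|\cdot\|_k$-distance $\theta$ of the affine hull of at most $d$ points named in the first $j$ iterations.

Let $\pi(k,\theta)$ be the probability of this event.

**LEMMA 3:** Let $0<\theta\le1$, $n\le Hk$ and $m=\lceil\chi_1^{-1}\log_2(2C_0\sqrt d/\theta)\rceil$. Every one-bit algorithm satisfies
$$\Pr\{\varepsilon_n\le2^{-k-dm}\}\le\sum_{j=0}^{d-1}\pi(k+jm,\theta)+Cn^{d+1}\theta^{-\alpha}\,2^{n-Hk},$$
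where $\alpha\ge0$ depends only on $\chi_1,\dots,\chi_d$.

*Proof.* Put $k_j=k+jm$ and $t=2^{-k}$. Suppose that $\varepsilon_n\le2^{-k_d}$ and that none of the $d$ guesses occurs. For $0\le j\le d$, let $y_j=Mx_j$ be the first named point of value at most $2^{-k_j}$. Let $W_j$ be the affine hull of $y_0,\dots,y_j$.

For $j<d$, the $\|\cdot\|_{k_j}$-distance from $y^*$ to $W_j$ exceeds $\theta$. By (9) and (10), $\|y_{j+1}-y^*\|_{k_j}\le\theta/2$. Hence the $\|\cdot\|_k$-distance from $y_{j+1}$ to $W_j$ is at least $2^{-\chi_ddm}\theta/2$.

Let $X$ be the matrix with columns $x_j-x_0$, and put $\Delta=(2^{-\chi_ddm}\theta/2)^d$. We have shown that
$$|\det(D_t^{-1}MX)|\ge\Delta,\qquad Mx_j-b\in x_\zeta+C_0D_tQ\quad(0\le j\le d).\tag{11}$$

Now fix $\zeta$ and any points $x_0,\dots,x_d$, and consider the probability of (11). Suppose that $(M_0,b_0)$ and $(M,b)$ both satisfy it. The matrices $E_0=D_t^{-1}M_0X$ and $E=D_t^{-1}MX$ have entries bounded by $2C_0$. By Cramer's rule, the entries of $EE_0^{-1}=D_t^{-1}MM_0^{-1}D_t$ are $O(1/\Delta)$. That is,
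$$|(MM_0^{-1})_{ij}|\le C\Delta^{-1}t^{\chi_i-\chi_j}.$$

We use this for $i>j$. The other entries of $MM_0^{-1}$ are bounded, and so is $\det M_0$. Thus $M$ is confined to a set of measure $O(\Delta^{-d(d-1)/2}t^{H-S})$. For each $M$, the vector $b$ is confined to a set of measure $O(t^S)$. The probability of (11) is therefore $O(\theta^{-\alpha}t^H)$.

Over all strings of outcomes, the algorithm can produce at most $2^n(3n)^{d+1}$ tuples $(x_0,\dots,x_d)$. Summing over them completes the proof. □

To prevent guessing, we hide a small random displacement inside each level set. Hiding information below the current level is a classical device; see Nemirovsky and Yudin (1983). Here the displacements must die out, so that (1) survives.

*Proof of Theorem 2.* Normalise so that $x^*=0$, $f(0)=0$ and $A=I$. Let $\zeta_1,\zeta_2,\dots$ be independent and uniform on $Q$. Put
$$t_k=2^{-k},\qquad\eta_k=\eta k^{-2},\qquad\gamma=\max(1,\chi_d),\qquad\omega_k(t)=\min(1,t/t_k)^\gamma.$$
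Using Minkowski sums, define
$$K_t^\zeta=K_t+\sum_{k\ge1}\eta_kD_{t_k}\big(\omega_k(t)Q+(1-\omega_k(t))\zeta_k\big).\tag{12}$$
Equivalently, $K^\zeta_t=x_\zeta+K_t+Z_t$, where
$$x_\zeta=\sum_k\eta_kD_{t_k}\zeta_k,\qquad Z_t=\sum_k\eta_k\omega_k(t)D_{t_k}(Q-\zeta_k).$$

The boxes $Z_t$ increase continuously from $Z_0=\{0\}$. So the sets $K_t^\zeta$ vary continuously, exhaust $\mathbb R^d$, and satisfy $K_s^\zeta\subset\operatorname{int}K_t^\zeta$ for $s<t$. They are therefore the level sets of a unimodal function $f_\zeta$. Since $x_\zeta$ and $Z_t$ are $O(\eta)$, $F$ tends to $f$ uniformly on compact sets as $\eta\to0$. If $f$ is convex then $\gamma=1$, the support function of $K_t^\zeta$ is concave in $t$, and $f_\zeta$ is convex.

The diagonal entries of $\omega_k(t)D_t^{-1}D_{t_k}$ are
$$\min\{(t_k/t)^{\chi_i},\,(t/t_k)^{\gamma-\chi_i}\}.$$
They are at most 1 and converge as $t\to0$. Hence $D_t^{-1}Z_t$ is uniformly bounded, and it converges by dominated convergence. Thus $f_\zeta$ is renormalisable with the same exponents, and (9) holds.

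Condition on $M$, $b$ and all $\zeta_i$ with $i\ne k$. By (12), the function $\max(f_\zeta,t_k)$ does not depend on $\zeta_k$. Neither do the points named up to and including the first iteration that names a point of value at most $t_k$. So the $O(k^d)$ affine hulls eligible for a guess at level $k$ are fixed, and each lies in a hyperplane. Meanwhile $D_{t_k}^{-1}y^*$ is uniform on a cube of side $2\eta k^{-2}$. It follows that
$$\pi(k,\theta)\le Ck^{d+2}\theta .$$

Apply Lemma 3 with $k=\lceil n/H+C_2\log_2n\rceil$ and $\theta=k^{-d-4}$, for a large constant $C_2$. Then $m=O(\log n)$, and the right-hand side is $O(n^{-2})$. □

## 6. A semi-algebraic family

The construction (12) uses infinitely many parameters. In a semi-algebraic family, exact observations far from the minimiser may determine it, so a different argument is needed. We show that $Hk$ comparisons can make only a bounded number of independent precise measurements. With enough spare parameters, the minimiser can be moved without disturbing these measurements.

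*The family.*

Let the $\chi_i\le1$ be rational and let $0<\delta<1$. Choose integers
$$J\ge(H+1)/\delta,\qquad N=J^2,\qquad q\ge N/\delta.$$
For each of the $2d$ indices $a=(i,\pm)$, put $\psi_a(\sigma)=0$ for $\sigma\le0$ and
$$\psi_a(\sigma)=\sum_{l=0}^N\zeta_{a,l}\,\sigma^{1/\chi_i+l/q}\qquad(\sigma>0).$$
Define
$$f_\zeta(y)=\max_{i,\pm}\psi_{(i,\pm)}(\pm y_i),$$
where the $\zeta_{a,l}$ are independent and uniform on $[1,2]$. This function is convex and semi-algebraic. Its level sets are boxes, it has exponents $\chi_i$, and (9) holds with $x_\zeta=0$ and $C_0=1$. Let $F$ be as in Section 5.

To treat near and distant points together, we use the variable $v=v(\sigma)=\sigma^{1/q}/(1+\sigma^{1/q})$. Then
$$\psi_a(\sigma)=\sigma^{1/\chi_i}(1-v)^{-N}P_a(v),\qquad P_a(v)=\sum_{l=0}^N\zeta_{a,l}v^l(1-v)^{N-l}.\tag{13}$$
On $[0,1]$, the polynomial $P_a$ lies between two positive constants. Its coefficients in the basis $1,v,\dots,v^N$ are uniform on a fixed parallelotope.

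**LEMMA 4:** For this family, every comparison algorithm satisfies $\pi(k,2^{-5\delta k})\le Ck^C2^{-\delta k}$.

*Proof.* Fix $M$, so that the remaining parameters are $y^*=b$ and $\zeta$. Put $t=2^{-k}$. We may assume that $k$ is large. For a point $y$ and $a=(i,\pm)$, write $\sigma_a(y)=\pm(y_i-y_i^*)$, and call $\psi_a(\sigma_a(y))$ the *$a$-component* of $y$. The value at $y$ is its largest component.

(i) *Precise measurements are few.* A *history* is any string of $\lfloor Hk\rfloor$ outcomes, correct or not. There are at most $t^{-H}$ histories, and each determines $O(k)$ named points.

Within a history, consider two positive components with different indices $a\ne a'$, belonging to the same point or to different points. Their *gap* is the modulus of the logarithm of their ratio. Call a component *critical* if it belongs to such a pair with gap at most $t^{2\delta}$.

Call the parameters *exceptional* if, for some history, either

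(A) some gap is at most $t^{H+1}$; or

(B) for some $a$ there are $J+1$ critical $a$-components whose $v$-values satisfy $\prod_{l<j}|v_j-v_l|>t^\delta$ for $j=1,\dots,J$.

To bound the probability, fix the history and the components involved, including the partners of the critical ones. Fix also $y^*$ and all polynomials other than $P_a$.

In case (A), one value of $P_a$ is confined to an interval of length $O(t^{H+1})$. Integrating first over the constant coefficient gives probability $O(t^{H+1})$.

In case (B), each of $P_a(v_0),\dots,P_a(v_J)$ is confined to an interval of length $O(t^{2\delta})$. Integrate first over the coefficients of $1,v,\dots,v^J$. The Vandermonde determinant exceeds $t^{\delta J}$ in modulus, so the probability is $O(t^{2\delta(J+1)-\delta J})=O(t^{H+1})$.

Summing over all choices, the exceptional parameters have probability $O(k^{2J+2}t)$.

(ii) *Labelling a guess.* Take non-exceptional parameters for which a guess to within $t^{5\delta}$ occurs at iteration $j$, and use the true history. Let $Y$ be the set of points named before iteration $j$.

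Choose a hyperplane $\Pi$ through the points that define the guess, by a rule depending only on those points. Let $i$ be the first coordinate in which the unit normal of $D_t^{-1}\Pi$ has modulus at least $d^{-1/2}$.

Put $\kappa=1/(24(N+1))$. For $a=(i',\pm)$, call the $a$-component of a point $y\in Y$ *active* if $\sigma_a(y)\ge\kappa t^{\chi_{i'}}$. As long as the coefficients are at most 3,
$$\sigma\le2\kappa t^{\chi_{i'}}\quad\Longrightarrow\quad\psi_a(\sigma)\le t/4 .\tag{14}$$

For each of the two indices $a=(i,\pm)$, select *nodes* among the points of $Y$ whose $a$-component is active and critical. Add one node at a time, as long as some such point has $\prod_l|v-v_l|>t^\delta$, where the product is over the nodes already selected. Since (B) fails, the selection stops with at most $J$ nodes. Every active critical $a$-component then satisfies
$$\prod_l|v-v_l|\le t^\delta.\tag{15}$$

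The *label* $\lambda$ records $j$ and the positions, in the list of named points, of the nodes and of the points defining the guess. There are $O(k^C)$ labels. Let $\Omega(\lambda,\omega)$ be the set of non-exceptional parameters that admit the label $\lambda$ and give the string $\omega$ as their first $j-1$ outcomes. On this set, $Y$, $\Pi$, $i$ and the node points are fixed.

(iii) *Moving the minimiser.* Let $0<s\le t^{\chi_i+4\delta}$. We define a map $\Phi_s$ on $\Omega(\lambda,\omega)$ that adds $s$ to $y_i^*$ and adjusts the two polynomials $P_{(i,\pm)}$.

Primes will denote new values, so that $\sigma=\sigma'\pm s$ for $a=(i,\pm)$. By (13), the old value of an active $a$-component equals $\sigma'^{1/\chi_i}(1-v')^{-N}(P_a+E_a)(v')$, where
$$E_a(v)=\sum_l\zeta_{a,l}v^l(1-v)^{N-l}\Big[\big(1\pm s(v^{-1}-1)^q\big)^{1/\chi_i+l/q}-1\Big].$$

The relevant values $v'$ lie in $[v(\kappa t^{\chi_i}/2),1]$. On this interval $v^{-1}=O(t^{-\chi_i/q})$. So the function $s(v^{-1}-1)^q$ and its first $N$ derivatives are
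$$O(sv^{-q-N})=O(t^{4\delta-\chi_iN/q})=O(t^{3\delta}).$$
By the chain rule, the same bound holds for $E_a$ and its first $N$ derivatives.

Let $I_a$ be the Hermite interpolant of $E_a$, with multiplicity $J$ at the new value $v_l'$ of each node. Put $I_a=0$ if there are no nodes. The degree of $I_a$ is less than $N$. A divided difference is bounded by the supremum of the derivative of the same order. Newton's formula therefore shows that $I_a$ has coefficients $O(t^{3\delta})$ and that
$$|E_a(v')-I_a(v')|\le Ct^{3\delta}\prod_l|v'-v_l'|^J.\tag{16}$$

The map $\Phi_s$ replaces $P_a$ by $P_a+I_a$. For fixed $y^*$, this is a linear transformation of $\zeta$ whose matrix differs from the identity by $O(t^{3\delta})$. So the new coefficients lie in $[\frac12,3]$. By Fubini's theorem, the image of $\Omega(\lambda,\omega)$ has at least half its Lebesgue measure.

(iv) *The outcomes are unchanged.* By (13) and (16), every active component changes by a factor $1+O(t^{3\delta})$.

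For $\sigma\ge\kappa t^{\chi_i}$, shifting $\sigma$ by $s$ changes the derivative
$$\frac{dv}{d\sigma}=\frac{\sigma^{1/q-1}}{q(1+\sigma^{1/q})^2}$$
by a factor $1+o(1)$, uniformly in $\sigma$. Hence $|v'-v_l'|\le2|v-v_l|$. By (15) and (16), an active critical component changes by a factor $1+O(t^{3\delta+J\delta})=1+o(t^{H+1})$.

It follows that any two active components keep their order. There are three cases.

- If they have the same index, their order, including equality, is that of their arguments $\sigma$. These are shifted equally.
- If they have different indices and their gap exceeds $t^{2\delta}$, the changes $O(t^{3\delta})$ are too small to close it.
- Otherwise both are critical. Their gap exceeds $t^{H+1}$ because (A) fails, and the changes are $o(t^{H+1})$.

By (14), inactive components remain at most $t/4$. Each point of $Y$ has a component greater than $t$, which is active and remains greater than $t/2$. Thus the values on $Y$ are maxima of active components both before and after the move, and their order is preserved. The first $j-1$ outcomes are therefore still $\omega$.

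(v) *Counting.* Use the shifts
$$s=3\sqrt d\,l\,t^{\chi_i+5\delta},\qquad l=1,\dots,\lfloor t^{-\delta}/(3\sqrt d)\rfloor.$$
On $\Omega(\lambda,\omega)$, the signed $\|\cdot\|_k$-distance from $y^*$ to $\Pi$ lies in $[-t^{5\delta},t^{5\delta}]$. The shift changes it by $l$ times a fixed amount of modulus at least $3t^{5\delta}$. So the images for different $l$ are disjoint. For fixed $\lambda$, the images for different $\omega$ are also disjoint, by (iv).

All these images lie in one bounded box of parameters. Hence
$$\sum_\omega\Pr\{\Omega(\lambda,\omega)\}=O(t^\delta).$$
Summing over the labels and adding the exceptional set proves the lemma. □

*Proof of Theorem 3.* The constant $\alpha$ of Lemma 3 does not depend on the family. We can therefore choose $\delta<\chi_1/(30d)$ so small that $H_\delta=H-(6\alpha+1)\delta$ is positive and
$$\frac{1+6d\delta/\chi_1}{H_\delta}<\frac1{H'}.$$
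Take the family above with this $\delta$, and apply Lemma 3 with $k=\lceil n/H_\delta\rceil$ and $\theta=2^{-6\delta k}$.

Then $m=6\delta k/\chi_1+O(1)$. For large $n$ we thus have $k+dm\le n/H'$ and $k+dm\le6k/5$. The second inequality gives $\theta\le2^{-5\delta(k+jm)}$ for $j<d$, so Lemma 4 bounds each guessing probability by $O(k^C2^{-\delta k})$. The remaining term in Lemma 3 is $O(n^{d+1}2^{-\delta k})$. Hence $\Pr\{\varepsilon_n\le2^{-n/H'}\}$ decreases exponentially in $n$, uniformly over comparison algorithms. □

## References

1. A. Auger and N. Hansen (2016). Linear convergence of comparison-based step-size adaptive randomized search via stability of Markov chains. *SIAM J. Optimization*, **26**:1589–1624.
2. A. Basu, P. Kerger, and M. Molinaro (2025). Tight lower bounds for binary first-order oracles for convex optimization. arXiv:2511.02082.
3. L. van den Dries and C. Miller (1996). Geometric categories and o-minimal structures. *Duke Math. J.*, **84**:497–540.
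4. K.G. Jamieson, R.D. Nowak, and B. Recht (2012). Query complexity of derivative-free optimization. *Advances in Neural Information Processing Systems*, **25**.
5. P. Kerger (2026). Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335.
6. L.A. Levin (1973). Universal sequential search problems. *Problems of Information Transmission*, **9**:265–266.
7. G.N. Nair, R.J. Evans, I.M.Y. Mareels, and W. Moran (2004). Topological feedback entropy and nonlinear stabilization. *IEEE Trans. Automatic Control*, **49**:1585–1597.
8. A.S. Nemirovsky and D.B. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley, Chichester.
9. L. Pronzato, H.P. Wynn, and A.A. Zhigljavsky (1995). Dynamic systems in search and optimisation. *CWI Quarterly*, **8**(3):201–239.
10. V.Yu. Protasov (1996). Algorithms for approximate calculation of the minimum of a convex function from its values. *Mathematical Notes*, **59**:69–74.
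11. P. Richtárik and A. Mahran (2026). Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533.
12. K. Scheinberg and Z. Xiong (2026). Function-free optimization via comparison oracles. arXiv:2604.26867.
13. R. Schneider (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edition. Cambridge University Press, Cambridge.
14. H. Schulz (1991). Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms. *Indiana Univ. Math. J.*, **40**:1267–1275.
15. S. Tatikonda and S. Mitter (2004). Control under communication constraints. *IEEE Trans. Automatic Control*, **49**:1056–1068.
16. O. Teytaud and S. Gelly (2006). General lower bounds for evolutionary algorithms. *Parallel Problem Solving from Nature IX*, Lecture Notes in Computer Science **4193**:21–31.
17. H.P. Wynn and A.A. Zhigljavsky (1995). Achieving the ergodically optimal convergence rate for a one-dimensional minimization problem. *J. of Complexity*, **11**:196–226.
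18. C. Zhang and T. Li (2024). Comparisons are all you need for optimizing smooth functions. arXiv:2405.11454v1.
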